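\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\SJ}{\mathcal{J}}
\newcommand{\SL}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}_{\mathrm{s}}}
\newcommand{\tm}{t_{\mathrm{m}}}
\newcommand{\rmT}{\mathrm{T}}

\begin{document}

\title{A Short Proof of Safety for Time-Varying Soft-Maximum Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safari and Hoagg combine periodically sensed local barrier functions through a time-varying soft maximum and obtain a closed-form optimal control. Their main theorem states that the closed-loop solution starting in an associated high-order barrier set is unique and remains safe for as long as it exists. It assumes that each local set stays safe while it is in use, that the local functions have relative degree at least $r$, and that the highest-order barrier function is nondegenerate on its zero-level set and has a derivative that is locally Lipschitz in the state. We give a short proof of this theorem for every $r$ and every memory length. The control is written with a denominator that never vanishes, one chain-rule recursion settles the relative degree, and one linear differential inequality for the total squared violation gives safety at all $r$ levels. Neither Nagumo's theorem nor a comparison theorem is used. The only result quoted is the Picard--Lindel\"of theorem.
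\end{abstract}

\section{Introduction}

A control barrier function (CBF) converts a constraint on the state into a constraint on the control \cite{ames}. If the control does not appear in the first derivative of the constraint function, then a cascade of $r$ barrier functions is used \cite{xiao,tan}. Safari and Hoagg \cite{safari} extend this approach to environments that are known only through periodic perception. They blend the $N+1$ latest local CBFs with a soft maximum, build a cascade on the result, and solve a quadratic program with a slack variable in closed form. Their main result \cite[Theorem~2]{safari} is that the closed loop is well posed and safe.

The proof in \cite{safari} rests on six propositions (1, 5, 6, 7, 9, and 10) and a lemma. The relative degree of the cascade is obtained from a chain-rule recursion followed by two inductions. Time is then appended to the state, and Nagumo's theorem \cite{blanchini} is applied to the last level of the cascade. A third induction, which uses the comparison result \cite[Lemma~2]{glotfelter}, passes invariance down to the other levels.

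Related safety results are proved with similar tools. For example, \cite{rabiee} treats a time-invariant form of the same control, and \cite{ong} treats the closely related optimal-decay CBFs. Both use Nagumo's theorem. In \cite{tan}, all levels are handled together, but by means of tangent cones and Brezis's theorem. In contrast, \cite{konda} uses a scalar differential inequality that also holds outside the invariant set, which removes the need for a nonvanishing gradient and for unique solutions. However, that argument passes through minimal solutions of a comparison system and concerns a single barrier function. Scalar comparison is applied level by level in \cite{xiao}.

This article proves \cite[Theorem~2]{safari}, under its original hypotheses, by three short calculations. First, a single recursion shows that the control enters only the last level of the cascade. Second, the Lagrange multiplier is written as one quotient, whose denominator is positive exactly where the nondegeneracy assumption holds. Third, the sum $V$ of the squared negative parts of the $r$ barrier functions satisfies
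\begin{equation*}
\dot V \le 2(1+|\mu_*|)V, \qquad V(0)=0,
\end{equation*}
where $\mu_*$ is the optimal slack. Hence, $V=0$. The reason that no invariance theorem is needed is that the safety constraint holds on both sides of the boundary with a continuous slack. The earlier proof uses the constraint only on the boundary, where the slack term drops out. We also include a proof of the accompanying optimality result \cite[Theorem~1]{safari}.

The tools themselves are not new. Differential inequalities for the distance to a set are classical in invariance theory \cite{redheffer}, and multiplying by a negative part is Stampacchia's truncation method. The importance of the inequality outside the safe set is emphasized in \cite{konda}. The quantity $\sqrt V$ appears in \cite{tan}, and $V$ with $r=1$ appears in \cite{ong}; in both, it is used to prove stability after invariance has been obtained by other means. Our recursion is the one in \cite[Proposition~6]{safari} with two terms added, and a related representation of the cascade is in \cite{nurbekyan}. Local Lipschitz continuity of such multipliers is also known \cite{rabiee,ong,desa}. The contribution here is the shorter proof.

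\section{Notation}

Let $\NN \triangleq \{0,1,2,\ldots\}$. For $s\in\R$, define $s^+\triangleq\max\{s,0\}$ and $s^-\triangleq\max\{-s,0\}$, so that $s=s^+-s^-$ and $s^+s^-=0$. For a function $\zeta$ of $(t,x)$, we write $L_\nu\zeta\triangleq\frac{\partial\zeta}{\partial x}\nu$, and $\zeta'$ is the derivative with respect to $(t,x)$. The class of $j$-times continuously differentiable functions is $C^j$. Arguments are omitted where they are clear.

We call a function of $(t,x)$ \textit{regular} if it is continuous and locally Lipschitz in $x$, where, as usual, the Lipschitz constant is locally uniform in $t$. Every $C^1$ function is regular. Regularity is preserved by sums, products, quotients with nonzero denominator, and application of a locally Lipschitz function.

We use the Picard--Lindel\"of theorem in the following form \cite[Chapter~2]{teschl}. If $F$ is regular on a relatively open set $\Omega\subseteq[0,\infty)\times\R^n$ that contains $(0,x_0)$, then $\dot x=F(t,x)$, $x(0)=x_0$, has a unique maximal solution with graph in $\Omega$. This solution is $C^1$ on an interval $[0,\tm)$, where $\tm\in(0,\infty]$.

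\section{Problem Formulation}

The setting and the labels of the assumptions are those of \cite{safari}. The dynamics are
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
with locally Lipschitz $f\colon\R^n\to\R^n$ and $g\colon\R^n\to\R^{n\times m}$. The state is required to stay in an unknown set $\Ss(t)\subseteq\R^n$.

Fix $T>0$ and positive integers $N$ and $r$. At each time $kT$, where $k\in\NN$, perception supplies a function $b_k\colon\R^n\to\R$, which defines $\SSS_k\triangleq\{x\colon b_k(x)\ge0\}$. For $j<0$, let $b_j\triangleq b_0$. In \cite{safari}, every derivative that appears is assumed to exist and be continuous. From this convention, we need only that $b_k,L_fb_k,\ldots,L_f^{r-1}b_k$ are $C^1$. The assumptions on the perception data are that, for every $k\in\NN$:
\begin{itemize}
\item[(A1)] $\SSS_k\subseteq\Ss(t)$ whenever $kT\le t\le(k+N+1)T$.
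\item[(A2)] $L_gL_f^jb_k=0$ on $\R^n$ whenever $0\le j\le r-2$.
\end{itemize}
Assumptions (A3) and (A4) of \cite{safari}, which concern $L_gL_f^{r-1}b_k$ and the overlap of the sets $\SSS_k$, are not needed below.

Performance is measured by the cost $\frac12u^\rmT Q(t,x)u+c(t,x)^\rmT u$, where $Q$ and $c$ are regular and $Q(t,x)\in\R^{m\times m}$ is symmetric positive definite. By Cramer's rule, $Q^{-1}$ is regular.

\section{Time-Varying Soft-Maximum Barrier Function}

We recall the construction from \cite{safari}. Let $\kappa>0$, and let $\eta\colon\R\to[0,1]$ be a $C^r$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $k\in\NN$ and $t\ge0$, define
\begin{equation*}
p_k(t,x)\triangleq\eta(\tfrac tT-k)\,b_k(x)+\big[1-\eta(\tfrac tT-k)\big]b_{k-N}(x).
\end{equation*}
For $t\in[kT,(k+1)T)$, the function $\psi_0$ is the soft maximum of $p_k,b_{k-1},\ldots,b_{k-N+1}$, that is,
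\begin{equation}\label{eq:psi0}
Ne^{\kappa\psi_0}=e^{\kappa p_k}+\sum_{j=k-N+1}^{k-1}e^{\kappa b_j}.
\end{equation}
For $0\le i\le r-2$, let $\alpha_i\colon\R\to\R$ be a strictly increasing $C^{r-1-i}$ function with $\alpha_i(0)=0$, and define
\begin{equation}\label{eq:cascade}
\psi_{i+1}\triangleq\tfrac{\partial\psi_i}{\partial t}+L_f\psi_i+\alpha_i(\psi_i).
\end{equation}
The set to be made invariant is
\begin{equation*}
\SC(t)\triangleq\{x\in\R^n\colon\psi_0(t,x)\ge0,\ldots,\psi_{r-1}(t,x)\ge0\}.
\end{equation*}
This set is safe, for the same reason as in \cite{safari}.

\begin{proposition}\label{prop:subset}
If (A1) holds, then $\SC(t)\subseteq\Ss(t)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Let $t\in[kT,(k+1)T)$ and $x\notin\Ss(t)$. By (A1), $b_j(x)<0$ for $\max\{0,k-N\}\le j\le k$. Thus, $b_{k-N}(x),\ldots,b_k(x)$ and $p_k(t,x)$ are negative. Each of the $N$ terms on the right of \eqref{eq:psi0} is then less than $1$, so $\psi_0(t,x)<0$.
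\end{proof}

The next result contains all that we need about smoothness and relative degree.

\begin{proposition}\label{prop:degree}
If (A2) holds, then $\psi_0,\ldots,\psi_{r-1}$ are $C^1$ on $[0,\infty)\times\R^n$, and $L_g\psi_i=0$ for $0\le i\le r-2$.
\end{proposition}

\begin{proof}
It suffices to consider $t\in[0,KT)$, where $K$ is an arbitrary positive integer. On this interval,
\begin{equation}\label{eq:telescope}
Ne^{\kappa\psi_0}=Ne^{\kappa b_0}+\sum_{j=0}^{K-1}\big(e^{\kappa p_j}-e^{\kappa b_{j-N}}\big).
\end{equation}
Indeed, if $t\in[kT,(k+1)T)$, then $p_j=b_j$ for $j<k$ and $p_j=b_{j-N}$ for $j>k$, so the right-hand side telescopes to that of \eqref{eq:psi0}. In particular, it is positive for arbitrary real values of $B\triangleq[\,b_0\ \cdots\ b_{K-1}\,]^\rmT$. Hence, $\psi_0=F_0(t,B)$, where $F_0(t,w_0)$ is $C^r$ on $[0,KT)\times\R^K$.

For $0\le i\le r-2$, define a function of $t$ and $w_0,\ldots,w_{i+1}\in\R^K$ by
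\begin{equation*}
F_{i+1}\triangleq\frac{\partial F_i}{\partial t}+\sum_{j=0}^i\frac{\partial F_i}{\partial w_j}w_{j+1}+\alpha_i(F_i).
\end{equation*}
By induction, $F_i$ is $C^{r-i}$, and \eqref{eq:cascade} and the chain rule give
\begin{equation*}
\psi_i=F_i(t,B,L_fB,\ldots,L_f^iB),\qquad 0\le i\le r-1.
\end{equation*}
Thus, $\psi_i$ is $C^1$ and $L_g\psi_i=\sum_{j=0}^i\frac{\partial F_i}{\partial w_j}L_gL_f^jB$, which vanishes for $i\le r-2$ by (A2).
\end{proof}

\section{Optimal and Safe Control}

Write $h\triangleq\psi_{r-1}$. Let $\gamma>0$, and let $\alpha\colon\R\to\R$ be a nondecreasing, locally Lipschitz function with $\alpha(0)=0$. The constraint function and the cost in \cite{safari} are
\begin{align*}
b(t,x,\hat u,\hat\mu)&\triangleq\tfrac{\partial h}{\partial t}+L_fh+L_gh\,\hat u+\alpha(h)+\hat\mu h,\\
\SJ(t,x,\hat u,\hat\mu)&\triangleq\tfrac12\hat u^\rmT Q\hat u+c^\rmT\hat u+\tfrac\gamma2\hat\mu^2,
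\end{align*}
and the control and slack are
\begin{equation}\label{eq:control}
u_*\triangleq-Q^{-1}\big(c-\lambda(L_gh)^\rmT\big),\qquad\mu_*\triangleq\lambda h/\gamma,
\end{equation}
where
\begin{gather}
\lambda\triangleq\max\{0,-\omega/d\},\label{eq:lambda}\\
\omega\triangleq b(t,x,-Q^{-1}c,0),\quad d\triangleq L_gh\,Q^{-1}(L_gh)^\rmT+h^2/\gamma.\nonumber
\end{gather}
If $d=0$ and $\omega>0$, then \eqref{eq:lambda} means $\lambda=0$. The nondegeneracy assumption is:
\begin{itemize}
\item[(A5)] $L_gh\ne0$ at every $(t,x)\in[0,\infty)\times\R^n$ where $h=0$ and $\frac{\partial h}{\partial t}+L_fh\le0$.
\end{itemize}
In \cite{safari}, the zero-level set of $h(t,\cdot)$ is written as the boundary of its zero-superlevel set; Remark~\ref{rem:boundary} covers the case where these two sets differ.

The following result replaces \eqref{eq:lambda} with a formula that has no singularity.

\begin{proposition}\label{prop:control}
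If (A2) and (A5) hold, then, on $[0,\infty)\times\R^n$, we have $d+\omega^+>0$ and
\begin{equation}\label{eq:key}
\lambda=\frac{\omega^-}{d+\omega^+},\qquad b(t,x,u_*,\mu_*)=\omega^+.
\end{equation}
\end{proposition}

\begin{proof}
Where $d=0$, we have $h=0$ and $L_gh=0$, so (A5) gives $\omega=\frac{\partial h}{\partial t}+L_fh>0$. Thus, $d+\omega^+>0$. Both expressions for $\lambda$ equal $0$ if $\omega>0$ and $-\omega/d$ otherwise. Finally, $\lambda\omega^+=0$, so $\lambda d=\omega^-$, and substituting \eqref{eq:control} yields $b(t,x,u_*,\mu_*)=\omega+\lambda d=\omega^+$.
\end{proof}

Optimality \cite[Theorem~1]{safari} now follows from the standard Lagrangian sufficiency argument. It is not used in the proof of safety.

\begin{theorem}\label{thm:optimal}
Suppose that (A2) and (A5) hold, and fix $(t,x)\in[0,\infty)\times\R^n$. Then, $(u_*,\mu_*)$ is the unique minimizer of $\SJ$ subject to $b\ge0$.
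\end{theorem}

\begin{proof}
By \eqref{eq:key}, $\lambda\ge0$, and at $(u_*,\mu_*)$ we have $b\ge0$ and $\lambda b=0$. By \eqref{eq:control}, the gradient of the strictly convex quadratic $\SL\triangleq\SJ-\lambda b$ with respect to $(\hat u,\hat\mu)$ vanishes at $(u_*,\mu_*)$. Hence, every other feasible $(u,\mu)$ satisfies $\SJ(u,\mu)\ge\SL(u,\mu)>\SL(u_*,\mu_*)=\SJ(u_*,\mu_*)$.
\end{proof}

We now prove the main theorem \cite[Theorem~2]{safari}.

\begin{theorem}\label{thm:main}
Suppose that (A1), (A2), and (A5) hold and that $h'$ is locally Lipschitz in $x$. Let $x_0\in\SC(0)$. Then:
\begin{itemize}
\item[(a)] The system \eqref{eq:sys} with $u=u_*$ has a unique maximal solution, defined on $[0,\tm)$ for some $\tm\in(0,\infty]$.
\item[(b)] This solution satisfies $x(t)\in\SC(t)\subseteq\Ss(t)$ on $[0,\tm)$.
\end{itemize}
\end{theorem}

\begin{proof}
To prove (a), note that $h$ and $h'$ are regular by Proposition~\ref{prop:degree} and the hypothesis. Thus, $\omega$ and $d$ are regular, and by \eqref{eq:key} and \eqref{eq:control}, so are $\lambda$, $\mu_*$, and $f+gu_*$. The Picard--Lindel\"of theorem gives (a).

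To prove (b), define $y_i(t)\triangleq\psi_i(t,x(t))$ and the continuous function $\mu(t)\triangleq\mu_*(t,x(t))$. Proposition~\ref{prop:degree}, \eqref{eq:cascade}, and the inequality $b(t,x,u_*,\mu_*)\ge0$ show that, on $[0,\tm)$,
\begin{align*}
\dot y_i&=y_{i+1}-\alpha_i(y_i),\qquad 0\le i\le r-2,\\
\dot y_{r-1}&\ge-\mu y_{r-1}-\alpha(y_{r-1}).
\end{align*}
Let $z_i\triangleq y_i^-$ and $V\triangleq\sum_{i=0}^{r-1}z_i^2$. The function $s\mapsto(s^-)^2$ is $C^1$ with derivative $-2s^-$, so $V$ is $C^1$. Since $z_i>0$ only where $y_i<0$, the products $z_i\alpha_i(y_i)$ and $z_{r-1}\alpha(y_{r-1})$ are nonpositive. Moreover, $-y_{i+1}\le z_{i+1}$ and $z_{r-1}y_{r-1}=-z_{r-1}^2$. Therefore,
\begin{align*}
\dot V=-2\sum_{i=0}^{r-1}z_i\dot y_i
&\le2\sum_{i=0}^{r-2}z_iz_{i+1}-2\mu z_{r-1}^2\\
&\le2(1+|\mu|)V,
\end{align*}
where the last step uses $2z_iz_{i+1}\le z_i^2+z_{i+1}^2$. Thus, the nonnegative function
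\begin{equation*}
V(t)\exp\Big(-2\int_0^t\big(1+|\mu(s)|\big)\,\mathrm{d}s\Big)
\end{equation*}
is nonincreasing. It vanishes at $t=0$ because $x_0\in\SC(0)$, so $V=0$ on $[0,\tm)$. This says that $x(t)\in\SC(t)$, and Proposition~\ref{prop:subset} completes the proof.
\end{proof}

The rest of this section comments on the hypotheses and is not part of the proof.

\begin{remark}\label{rem:lipschitz}
The Lipschitz condition on $h'$ is used only for (a). Without it, \eqref{eq:key} still shows that $u_*$ and $\mu_*$ are continuous, and the proof of (b) applies to every solution that starts in $\SC(0)$, whether or not it is unique.
\end{remark}

\begin{remark}\label{rem:boundary}
Although \cite{safari} states (A5) on the boundary of $\{x\colon h(t,x)\ge0\}$, the proof of \cite[Proposition~10(d)]{safari} applies it at every zero of $h$. The same identification is explicit in \cite[Eq.~(17)]{rabiee}, and we have followed it. No generality is lost by doing so. With no form of (A5) assumed, \eqref{eq:lambda} defines a real number exactly on the relatively open set
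\begin{equation*}
\Omega\triangleq\{(t,x)\in[0,\infty)\times\R^n\colon d+\omega^+>0\}.
\end{equation*}
The identities \eqref{eq:key} hold on $\Omega$, and the proof of Theorem~\ref{thm:main} applies there unchanged. Thus, if $x_0\in\SC(0)$ and $(0,x_0)\in\Omega$, then (a) and (b) hold for the closed loop on its domain $\Omega$. The only role of (A5) is to make $\Omega$ the whole space.
\end{remark}

The next example shows that a condition on the topological boundary alone does not ensure that the control is defined everywhere.

\begin{example}
Let $n=m=r=N=T=1$, $f=c=\alpha=0$, $g=Q=1$, and $\eta(t)=3t^2-2t^3$ on $[0,1]$. Let $b_0(x)=x^2+1$ and $b_k(x)=x^2-1$ for $k\ge1$. Let $\Ss(t)=\R$ for $t\le2$ and $\Ss(t)=\SSS_1$ for $t>2$. Then, (A1) and (A2) hold, and $h(t,x)=x^2+1-2\eta(t-1)$. The origin is never a boundary point of $\{x\colon h(t,x)\ge0\}$, so $L_gh=2x$ is nonzero on that boundary. However, $d=0$ and $\omega=-3$ at $(t,x)=(\frac32,0)$, where \eqref{eq:lambda} is therefore undefined. If $\lambda$ is given any real value at that point, then $x\equiv0$ is a closed-loop solution, and it is unsafe for $t>2$.
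\end{example}

\section{Concluding Remarks}

Under (A1), (A2), and (A5), safety of the control in \cite{safari} from initial states in $\SC(0)$ reduces to one linear differential inequality. The soft maximum enters the proof through only two properties. On bounded time intervals, $\psi_0$ is a $C^r$ function of $t$ and finitely many of the $b_k$; and $\psi_0$ is negative wherever all local functions currently in use are negative. Thus, Theorem~\ref{thm:main} holds, with the same proof, for any composition rule that has these properties. As in \cite{safari}, the conclusion concerns the maximal interval of existence, and we do not claim that $\tm=\infty$.

\end{document}
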